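# Blank Cells in Consistent Map Thinning: The Price of Adjacency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map server can show at most $K$ records in each cell. In the thinning model of Das Sarma, Lee, Gonzalez, Madhavan and Halevy, a visible record must also stay visible under zooming and must appear in every cell that it spans. The last constraint, adjacency, can force a cell that contains data to show nothing. This paper asks how many cells must be blank in this way when the records are convex regions of aspect ratio at most $\alpha$.

First, we give one thinning solution that, at every zoom level, leaves at most an $O(\alpha^2\log^3(2\alpha)/K)$ fraction of the occupied cells blank. The bound is independent of the number of records, their sizes and the number of levels. Second, we show that the order $1/K$ is necessary for congruent squares. Third, we show that the exponent 2 is optimal: for every integer $k\ge3$, all sufficiently large $\alpha$ and all $K\ge\alpha^{k+2}$, triangles can force a blank fraction of $\alpha^{2-6/k}/K$. Both lower bounds use sufficiently deep spatial trees.

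**Key Words and Phrases:** spatial sampling, map visualization, covering lemmas, fat objects, point-line configurations

## 1. INTRODUCTION

Interactive maps are served as square cells at a sequence of zoom levels. Das Sarma et al. [2013] formalized the choice of records to display as the *thinning problem*, which has three constraints:

- **Visibility:** no cell shows more than $K$ records.
- **Zoom consistency:** a record shown at one level is shown at all finer levels.
- **Adjacency:** at each level, a record is shown in all the cells it spans or in none.

For point data, their algorithms fill every cell as far as its records and the bound $K$ allow. Polygons behave differently. A polygon excluded from one crowded cell disappears everywhere, including from cells where it is the only record. Such a cell is *blank*, and a user cannot distinguish it from a cell with no data. The maximality objectives of Das Sarma et al. do not prevent this. On some sets of squares, every solution that maximizes their objective $F_{max}$ leaves nearly half of the occupied finest-level cells blank (Example 3.4).

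We therefore ask what fraction of the occupied cells the constraints themselves force to be blank. Let $\beta(\alpha,K)$ be the worst-case fraction for convex regions of aspect ratio at most $\alpha$, when one solution must serve all zoom levels. Our contributions are as follows.

First, we prove that $\beta(\alpha,K)=O(\alpha^2\log^3(2\alpha)/K)$. For polygons, the solution can be computed in polynomial time.

Second, we prove that $\beta(\alpha,K)\ge1/(36K)$ for $\alpha\ge\sqrt2$. Thus $\beta(\alpha,K)=\Theta(1/K)$ for each fixed $\alpha\ge\sqrt2$. This lower bound uses a single level, so zoom consistency does not change the order.

Third, we determine the exponent of $\alpha$. About $\alpha$ thin triangles fit around a point, which suggests the answer $\alpha/K$. That guess is wrong: for each integer $k\ge3$, we prove $\beta(\alpha,K)\ge\alpha^{2-6/k}/K$ when $\alpha$ is sufficiently large and $K\ge\alpha^{k+2}$. The proof places segments of total length nearly $\alpha$ in the unit square, so that from each of their points a cone of angle about $1/\alpha$ misses all the other segments.

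Section 2 reviews related work and Section 3 defines the problem. Section 4 proves the upper bound, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. RELATED WORK

The model is that of Das Sarma et al. [2013], who give an integer program, hardness results and algorithms for maximality. Later systems select or reduce map data under other constraints and quality measures [Kefaloukos et al. 2014; Guo et al. 2018; Bahadori and Eldawy 2026]. Dynamic map labeling has a similar consistency requirement, and its approximation guarantees compare against the best consistent labeling [Been et al. 2006; Been et al. 2010]. Our comparison is with the unthinned data. We know of no earlier worst-case bound on blank cells for convex regions.

At one very fine level, our question becomes a covering problem: how much of a union can be covered by a subfamily that covers no point more than $K$ times? The case $K=1$ is the setting of Vitali's lemma and Rado's covering problem [Bereg et al. 2010]. Other covering lemmas control overlap in an integral norm [Córdoba and Fefferman 1975] or control the boundary of the union [Weigt 2025]. We need a pointwise bound on overlap, a loss that tends to zero, and nested choices on all grids at once.

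Our upper bound borrows two ideas. Keeping the extreme object in each of several directions is standard for geometric coresets [Agarwal et al. 2004]. Lemma 4.5 is a crude second-moment version of the small-denominator estimate of Kruyswijk and Meijer [1977].

The closest work to our lower bound concerns the *minimal distance problem*. It asks for many points in the unit square, each with a line through it that stays at distance $\tau$ from the other points. At most $\tau^{-3/2-o(1)}$ points are possible [Cohen et al. 2025]. Logunov and Zakharov [2025] gave a recursive construction, and Hunter et al. [2026] used tangents to parabolas. Pohoata [2026] attained the exponent $3/2$ by combining these tangents with a positive definite trace form.

We use the same tangent identity, with digit vectors in the manner of Behrend [1946] replacing number fields. Thickening each point of an optimal configuration to a segment of length about $\tau$ gives total length only $\tau^{-1/2+o(1)}$, which would not take our bound beyond $\alpha^{1+o(1)}/K$. The new step is a recursion whose stages share the unused digits of a slope. It raises the total length to $\tau^{-1+\varepsilon}$ for any fixed $\varepsilon>0$.

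## 3. DEFINITIONS

### 3.1. Geographical data

The world is $[0,1)^2$. For each integer $z$, put $\delta_z=2^{1-z}$. The *cells* of level $z\in\{1,\dots,Z\}$ are the squares $v+[0,\delta_z)^2$ in the world with $v\in\delta_z\mathbb Z^2$.

*Definition 3.1 (Convex geoset).* A convex geoset $G$ is a finite nonempty family of nonempty compact convex subsets of the world, called *records*. Repetitions are allowed. A record *spans* the cells that it meets. The geoset has *aspect ratio at most* $\alpha\ge1$ if each record $R$ contains a disk of diameter $\operatorname{diam}(R)/\alpha$. Single points satisfy this condition.

The level-$Z$ cells spanned by a record form a region in the sense of Das Sarma et al. We place no bound on the size of its cover.

### 3.2. The blank cell problem

*Definition 3.2 (Thinning solution).* A thinning solution gives each record a *min-level* $M(R)\in\{1,\dots,Z+1\}$. The record is *visible* at level $z$ if $M(R)\le z$. Each cell must be spanned by at most $K$ records visible at its level.

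Zoom consistency and adjacency are built into this definition.

*Definition 3.3 (Blank fraction).* A cell is *occupied* if some record spans it. An occupied cell is *blank* if no record visible at its level spans it. Define
$$\beta(\alpha,K)=\sup_{Z,G}\ \min_M\ \max_{1\le z\le Z}\ \frac{\text{number of blank cells at level }z}{\text{number of occupied cells at level }z},$$
where $G$ ranges over convex geosets of aspect ratio at most $\alpha$ and $M$ over thinning solutions.

*Example 3.4.* Take two barely overlapping squares, one slightly larger than the other, and $K\ge2$ copies of each. All records share a point, so at most $K$ are ever visible. The objective $F_{max}$ counts visible record-cell pairs over all levels. For large $Z$, it is maximized only by showing the $K$ larger squares, which leaves nearly half of the occupied level-$Z$ cells blank. Showing one copy of each square leaves none blank.

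*Example 3.5.* Take $n$ congruent thin triangles that share one vertex and are otherwise disjoint. At most $K$ are visible, so for $n\gg K$ and large $Z$ almost every occupied level-$Z$ cell is blank. Some restriction on shape is therefore necessary.

### 3.3. Outline of the solution

The algorithm treats records differently according to their size relative to the cells. Small records are chosen greedily. Large records are grouped by approximate position and shape, and a few extreme ones are kept from each group. A group receives a smaller budget when it is close to a much larger record, which prevents different sizes from accumulating in one cell.

We write $|S|$ for the area of a planar set $S$, and $f\lesssim g$ for $f=O(g)$. All implied constants are absolute.

## 4. THINNING WITH FEW BLANK CELLS

**THEOREM 4.1 (UPPER BOUND).** *Let $G$ be a convex geoset of aspect ratio at most $\alpha$, and let $K,Z\ge1$. There is a thinning solution whose blank fraction at every level is $O(\alpha^2\log^3(2\alpha)/K)$.*

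Throughout this section we assume $K\ge C_1\alpha^2\log^3(2\alpha)$ for a large constant $C_1$. Otherwise the solution that shows nothing satisfies the theorem.

Let $U$ be the union of the records. The occupied cells of any level cover $U$. It therefore suffices to bound the total area of the blank cells of each level by $O(\alpha^2\log^3(2\alpha)|U|/K)$.

### 4.1. Scales and plates

A record has *scale* $j$ if $\delta_{j+1}<\operatorname{diam}(R)\le\delta_j$. Points have scale $\infty$. Scales with smaller index are called *coarser*.

We first *prune* $G$ by discarding every record contained in the union of the records of strictly coarser scale. This leaves $U$ unchanged, because the coarsest records through any point survive. From now on $G$ is pruned, and $U_J$ is the union of its records of finite scale $J$.

**LEMMA 4.2 (MARGINS).** *For $0<\eta\le1$, let $E_J(\eta)$ be the set of points within distance $\eta\delta_J$ of the boundary of $U_J$. Then $\sum_J|E_J(\eta)|\lesssim\alpha^4\eta|U|$.*

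PROOF. Fix $J$ and put $\rho=\delta_J/(16\alpha)$. A record of scale $J$ contains a disk of radius $4\rho$. It therefore contains the disk of radius $3\rho$ about some $o\in\rho\mathbb Z^2$, and we assign it to one such $o$. Let $W$ be the union of the records assigned to $o$. The boundaries of these sets $W$ cover the boundary of $U_J$.

Take $o$ as the origin, and put $r=\eta\delta_J$ and $\mu=r/\rho=16\alpha\eta$. Suppose $\mu<1$. By convexity of each record, every point within distance $r$ of $W$ lies in $(1+\mu)W$. Likewise, every point of $(1-\mu)W$ is the center of a disk of radius $3r$ inside $W$. So the $r$-neighborhood of the boundary of $W$ has area at most $4\mu|W|$. If instead $\mu\ge1$, we use the fact that this neighborhood lies within distance $2\delta_J$ of $o$. In both cases its area is $O(\mu\delta_J^2)=O(\alpha^3\eta\rho^2)$.

Charge this area to the disk of radius $\rho$ about $o$, which lies in $U$. A point belongs to $O(1)$ charged disks of each scale. A record of diameter at most $2\rho$ meeting our disk would lie inside a record of scale $J$, and would have been pruned. Hence a point belongs to charged disks of only $O(\log(2\alpha))$ scales. The total is $O(\alpha^3\log(2\alpha)\eta|U|)$. ∎

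Next we approximate records by parallelograms from a discrete family. Let $C_0$ be a large constant. A *type* consists of:

- a choice of whether to exchange the two coordinate axes;
- a power of two $N$ with $1\le N\le16\alpha$;
- a multiple $s$ of $1/N$ in $[-1,1]$.

There are $O(\alpha)$ types. For a type and a scale $j$, put $\ell=\delta_j/C_0$ and $h=\ell/N$. The *plates* of this type and scale are
$$P=\{(x,y):|x-x_0|\le\ell,\ |y-sx-y_0|\le h\},\qquad x_0\in2\ell\mathbb Z,\quad y_0\in2h\mathbb Z.$$
They tile the plane.

**LEMMA 4.3 (PLATES).** *For suitable constants $C_0$ and $A$, every record $R$ of finite scale $j$ contains a plate $P$ of scale $j$ whose dilation by $A$ about its center contains $R$.*

PROOF. Take a diameter of $R$, and exchange the axes if necessary so that its slope $s_0$ lies in $[-1,1]$. Let $H$ be the largest vertical distance from its line to a point of $R$. Then $\delta_j/(4\alpha)\le H\le\sqrt2\,\delta_j$.

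With an endpoint of the diameter as origin, apply the map $(x,y)\mapsto(x/\delta_j,(y-s_0x)/H)$. The image of $R$ lies in $[-1,1]^2$ and contains a triangle of base at least $1/(2\sqrt2)$ and height 1. It therefore contains a disk whose radius is a positive absolute constant.

Choose a power of two $N\in[2\delta_j/H,4\delta_j/H)$, and choose $s$ within $1/N$ of $s_0$. Then $1/(4C_0)<h/H\le1/(2C_0)$ and $|s-s_0|\ell\le h$. So the image of each plate of this type and scale has diameter $O(1/C_0)$ and contains a disk of radius $\Omega(1/C_0)$ about its center. For large $C_0$, the plate whose image contains the center of the first disk lies in $R$. A constant dilation of that plate contains $R$. ∎

Assign one such plate to each record of finite scale. The records assigned to a plate form its *bucket*.

Put $\lambda=\lceil\log_2(16C_0\alpha)\rceil$ and $m=2^\lambda=\Theta(\alpha)$. A record of scale $j$ is *large* at level $z$ if $z\ge j+\lambda$, and *small* otherwise. The plate of a large record satisfies $\delta_z\le h\le\ell$. A small record has diameter at most $m\delta_z$.

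### 4.2. Small records

Call a level-$z$ cell *exempt* if some record of diameter at least $K^4\delta_z$ lies within distance $2m\delta_z$ of it.

The *greedy phase* visits the non-exempt cells level by level, from coarse to fine. Suppose the current cell has level $z$ and is spanned by a small record, but by no record chosen so far in this phase. We choose one small record spanning it and give that record min-level $z$. The cell is the record's *witness*.

**LEMMA 4.4 (GREEDY PHASE).** *The greedy phase shows $O(\alpha^2\log K)$ records in any cell. At each level, the cells that it leaves blank and that no large record spans have total area $O(|U|/K)$.*

PROOF. Fix a level-$z$ cell $c$ and let $F$ be the set of records that this phase shows in it. Let $\Delta$ be the maximum of $\delta_z$ and the diameters of the records in $F$. A record of $F$ chosen at level $z'\le z$ has its witness within distance $m\delta_{z'}$ of $c$. We count these records in three ranges.

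(1) Suppose $\delta_{z'}\le\Delta/K^4$. Then $\Delta>\delta_z$, so a record of diameter $\Delta$ spans $c$. It is within distance $(m+\sqrt2)\delta_{z'}$ of the witness, which makes the witness exempt. No record is in this range.

(2) There are $O(\log K)$ levels with $\Delta/K^4<\delta_{z'}<\Delta$. Each has $O(m^2)$ possible witnesses, and each witness is used once.

(3) If some level has $\delta_{z'}\ge\Delta$, let $z^*$ be the finest such level. The records of $F$ lie in a square of side $3\Delta$, which meets at most 16 cells of level $z^*$. A record chosen at a level $z'\le z^*$ spans one of these cells inside its witness, and no previously chosen record spans that cell. So this range contributes at most 16 records.

This proves the first statement. For the second, let $c$ be a blank level-$z$ cell that no large record spans. It is spanned by a small record, so it must be exempt. Thus it lies within distance $2m\delta_z$ of some $U_J$ with $\delta_J\ge K^4\delta_z$.

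Since $K^4\ge m$, all records of scale $J$ are large, and $c$ is disjoint from $U_J$. Therefore $c\subseteq E_J(3m/K^4)$. By Lemma 4.2, these cells have total area $O(\alpha^5K^{-4}|U|)$. This is $O(|U|/K)$ because $K\ge\alpha^2$. ∎

### 4.3. Large records

Covering most of the area of a bucket need not cover most of its cells, since its records may barely enter a long row of cells. How badly this can happen depends on how close the bucket's slope is to a rational number with small denominator. The next lemma controls the effect on average over slopes.

**LEMMA 4.5 (SMALL DENOMINATORS).** *For an integer $T\ge1$, let $q_i$ be the least denominator of a fraction in $[i/T,(i+1)/T]$. Then $\sum_{i=0}^{T-1}q_i^2\lesssim T^2\log(2T)$.*

PROOF. Suppose $q_i>Q$ for an integer $Q\ge1$. By Dirichlet's approximation theorem, the midpoint of the interval is within $1/(qQ)$ of a fraction $p/q$ with $q\le Q$. This fraction is outside the interval. Hence $q<2T/Q$, and the whole interval is within $2/(qQ)$ of $p/q$.

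There are $O(q)$ relevant numerators for each $q$, so such intervals have total length $O(T/Q^2)$. Their number is therefore $O(T^2/Q^2)$. Since $q_i\le T$,
$$\sum_iq_i^2\le T+\sum_{Q=1}^{T}(2Q+1)\,\#\{i:q_i>Q\}\lesssim T^2\log(2T).\qquad∎$$

Put $A'=A+2$ and fix an integer constant $\nu\ge2A'+1$. For a type with parameters $N,s$, consider the $O(1)$ intervals $[i/(\nu N),(i+1)/(\nu N)]$ that meet $[s-2A'/N,s+2A'/N]$. From each, take a fraction of least denominator. These fractions are the type's *scan slopes*. Let $q$ be their largest denominator, and give the type the weight
$$\kappa=1+q^2/N.$$

For fixed $N$, the intervals used lie in a bounded range, and each is used for $O(1)$ values of $s$. Least denominators are unchanged by integer shifts. So Lemma 4.5 gives $\sum_s\kappa\lesssim N\log(2N)$, and hence
$$\sum_{\text{types}}\kappa\lesssim\alpha\log(2\alpha).\tag{1}$$

**LEMMA 4.6 (THINNING A BUCKET).** *Let a bucket have plate $P$, scale $j$ and type weight $\kappa$. For every real $n>0$, one can choose $O(n)$ of its records with the following property. At every level $z\ge j+\lambda$, the cells spanned by the bucket but by no chosen record have total area $O(\kappa|P|/n)$.*

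PROOF. Use the *normalized coordinates* $((x-x_0)/\ell,(y-sx-y_0)/h)$. Each record of the bucket then contains $[-1,1]^2$ and lies in $[-A,A]^2$. Call $[-\frac12,\frac12]^2$ the *core*. An original slope $s+\sigma/N$ becomes the slope $\sigma$.

*Cells as lattice points.* Fix $z\ge j+\lambda$ and write $\delta=\delta_z$. In the original coordinates, $R$ spans the cell with corner $v\in\delta\mathbb Z^2$ exactly when $v$ lies in the convex set
$$\hat R=R+(-\delta,0]^2.$$
This set contains $R$. Since $\delta\le h\le\ell$, it lies in $[-A',A']^2$ after normalization. The spanned cells thus have total area $O(|P|)$. If $n$ is below a suitable constant, we may therefore choose nothing. Assume that $n$ is larger.

*Scan lines.* A *scan line* is a line that has a scan slope, contains a point of $\delta\mathbb Z^2$ and meets the core.

Every lattice point of every $\hat R$ lies on a scan line. Indeed, let it have normalized coordinates $(X,Y)$, and choose $X_0\in\{-\frac12,\frac12\}$ with $|X-X_0|\ge\frac12$. The slope $Y/(X-X_0)$ has absolute value at most $2A'$, so some normalized scan slope is within $1/\nu$ of it. The line through $(X,Y)$ with that scan slope has height at most $(A'+\frac12)/\nu\le\frac12$ in absolute value at $X_0$.

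Consider a scan slope with reduced denominator $q'$. Its lattice lines have intercepts in $(\delta/q')\mathbb Z$, and those meeting the core have intercepts in an interval of length $O(h)$. So it has $O(hq'/\delta)$ scan lines. On each, consecutive lattice points are $q'\delta$ apart horizontally.

*Levels with $hq/\delta\le n$.* The sets $\hat R$ meet a scan line in intervals with a common point in the core. Two of them therefore contain all the lattice points in their union. Choose these two records for every scan line at every such level. No cell is missed at these levels. The number of records chosen is bounded by a geometric series with sum $O(n)$.

*Levels with $hq/\delta>n$.* One further choice serves all these levels. In normalized coordinates, draw $\lceil n\rceil$ rays from the origin with angular gaps $O(1/n)$. On each ray, choose a record that reaches farthest.

If $p\in R$ and $0<\mu\le1$, then $R$ contains the disk of radius $\mu$ about $(1-\mu)p$. For a suitable $\mu=O(1/n)$, this disk meets one of the rays, and the record chosen for that ray contains the meeting point. Thus every point of every $R$ is within normalized distance $\varepsilon=O(1/n)$ of a chosen record. The same holds for the sets $\hat R$. We may assume $2\varepsilon\le1$.

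Fix a scan line and a point $u$ of the core on it. On one side of $u$, let $v$ be the farthest lattice point belonging to some $\hat R$, if there is one. Write $v=p+e$, where $p\in\hat S$ for a chosen record $S$ and $\|e\|\le\varepsilon$. For $2\varepsilon\le\mu\le1$,
$$(1-\mu)v+\mu u=(1-\mu)p+\mu\Bigl(u+\frac{1-\mu}{\mu}e\Bigr)\in\hat S,$$
because the point in large parentheses lies in $[-1,1]^2$.

The missed lattice points on the line therefore lie in two pieces of original horizontal length $O(\ell/n)$. There are $O(1+\ell/(nq'\delta))$ of them. Summing over scan lines, the number of missed cells is
$$O\Bigl(\frac{hq}{\delta}+\frac{\ell h}{n\delta^2}\Bigr).$$
At these levels,
$$\frac{hq}{\delta}\le\frac1n\Bigl(\frac{hq}{\delta}\Bigr)^2=\frac{q^2}{N}\cdot\frac{\ell h}{n\delta^2}.$$
Multiplying by $\delta^2$ and using $|P|=4\ell h$ proves the lemma. ∎

### 4.4. The thinning algorithm

It remains to divide the visibility bound among the scales. For a bucket with plate $P$ and scale $j$, let $J$ be the coarsest scale of a record within distance $3\delta_j$ of $P$. The bucket's *gap* is $t(P)=j-J\ge0$. For a large constant $C_2$, put
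$$t_0=2+\lceil4\log_2\alpha\rceil,\qquad n=\frac{K}{C_2\alpha t_0},\qquad n_t=n\min\{1,2^{-(t-t_0)/2}\}.$$

> **Algorithm 1.** Thinning a convex geoset.
>
> 1. Prune $G$ and form the buckets.
> 2. Run the greedy phase.
> 3. Apply Lemma 4.6 to each bucket with parameter $n_{t(P)}$. Give the chosen records min-level $j+\lambda$, where $j$ is the bucket's scale.
> 4. Let $M(R)$ be the minimum of $Z+1$ and the min-levels given to $R$.

PROOF OF THEOREM 4.1. We check the visibility bound and then count blank cells.

*Visibility.* The greedy phase contributes at most $K/2$ records to any cell, by Lemma 4.4 and the assumption on $K$.

For Step 3, fix an occupied level-$z$ cell $c$, and let $J$ be the coarsest scale of a record spanning it. Suppose that Step 3 shows a record in $c$ from a bucket with plate $P$ and scale $j$. Then $P$ is within distance $\delta_j+\sqrt2\,\delta_z\le3\delta_j$ of a record of scale $J$, so $t(P)\ge j-J\ge0$.

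Also, $c$ meets the dilation of $P$ by $A$. Since $\delta_z\le h\le\ell$, this holds for only $O(1)$ plates of each type and scale. The budgets $n_t$ are nonincreasing, so Step 3 contributes
$$O\Bigl(\alpha\sum_{t\ge0}n_t\Bigr)=O(\alpha t_0n)$$
records. This is at most $K/2$ when $C_2$ is large.

*Blank cells.* Fix a type. We claim that its nonempty buckets, over all scales, satisfy
$$\sum_P\frac{|P|}{n_{t(P)}}\lesssim\frac{t_0|U|}{n}.\tag{2}$$
Their plates lie in $U$, and plates of the same scale have disjoint interiors.

First consider gaps at most $t_0$. If a point lies in plates of scales $J<j$, the latter has gap at least $j-J$. So a point lies in plates of gap at most $t_0$ from at most $t_0+1$ scales. These plates contribute at most $(t_0+1)|U|/n$.

Now let $P$ have scale $j$ and gap $t>t_0$, and put $J=j-t$. Every point of $P$ is within distance $4\delta_j$ of $U_J$. It is also within distance $\delta_j$ of a point outside $U_J$, since the records of its bucket survived pruning. Hence $P\subseteq E_J(2^{2-t})$.

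For fixed $t$, the value of $J$ determines $j$. Lemma 4.2 therefore bounds the total area of the plates of gap $t$ by $O(\alpha^42^{-t}|U|)$. All gaps above $t_0$ contribute at most a constant times
$$\frac{\alpha^4|U|}{n}\sum_{t>t_0}2^{-t}\,2^{(t-t_0)/2}\lesssim\frac{\alpha^42^{-t_0}|U|}{n}\lesssim\frac{|U|}{n}.$$
This proves (2).

Finally, fix a level. A blank cell spanned by a large record is a missed cell of that record's bucket. By Lemma 4.6, (1) and (2), such cells have total area
$$O\Bigl(\alpha\log(2\alpha)\,\frac{t_0|U|}{n}\Bigr)=O\Bigl(\frac{\alpha^2\log^3(2\alpha)}{K}\,|U|\Bigr).$$
Lemma 4.4 bounds the area of the other blank cells by $O(|U|/K)$. ∎

For polygons with rational vertices, the running time is polynomial in $Z$ and the input size. If $K$ is at least the number of records, we show everything. Otherwise $K$ and $\alpha^2$ are smaller than that number. Pruning uses the arrangement of the polygons. The other steps test polynomially many plates, cells, lines and rays, and the rays can be taken rational.

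## 5. LOWER BOUNDS

Both lower bounds use only the finest level, through the following observation. A family has *depth at most $K$* if no point lies in more than $K$ of its members.

**LEMMA 5.1 (FROM AREA TO CELLS).** *Let $F$ be a finite family of convex bodies of aspect ratio at most $\alpha$. Suppose every subfamily of depth at most $K$ misses at least a fraction $b$ of the area of the union. Then $\beta(\alpha,K)\ge b$.*

PROOF. Scale $F$ into the world. The records visible at level $Z$ have depth at most $K$. For each of the finitely many subfamilies, the total area of the level-$Z$ cells that it spans tends to the area of its union as $Z\to\infty$. ∎

### 5.1. Squares

**THEOREM 5.2 (DEPENDENCE ON $K$).** *For $\alpha\ge\sqrt2$ and $K\ge1$, we have $\beta(\alpha,K)\ge1/(36K)$. This holds even when the records are congruent axis-parallel squares.*

PROOF. Take the squares $[0,1]^2+\frac{i}{4K}(1,-1)$ for $1\le i\le2K$. All contain $(\frac34,\frac14)$, so a subfamily of depth at most $K$ omits at least $K$ of them. At its upper right corner, each contains an open square of side $1/(4K)$ that meets no other. The area missed is at least $1/(16K)$, and the union has area at most $9/4$. ∎

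### 5.2. Triangles

**THEOREM 5.3 (DEPENDENCE ON $\alpha$).** *For every integer $k\ge3$ there is an $\alpha_k$ such that, for all $\alpha\ge\alpha_k$ and $K\ge\alpha^{k+2}$,*
$$\beta(\alpha,K)\ge\frac{\alpha^{2-6/k}}{K}.$$
*This holds even when the records are triangles.*

We will place the tips of the triangles along many vertical segments, so that only tips can cover the area beside each segment.

*Parameters.* For an integer $X\ge2$, put
$$B=8kX,\qquad D=k(k+1),\qquad\tau=B^{-D-1},\qquad\Gamma=B^{D+3},\qquad w=\frac1{8B^2}.$$
An *index* is a sequence $a=(a^1,\dots,a^k)$ of vectors $a^j=(a^j_0,\dots,a^j_{k-1})\in\{0,\dots,X-1\}^k$. Set $a^0=0$. There are $X^{k^2}$ indices, and each receives a slope, a column and a set of heights.

*Slopes.* Let
$$\theta_a=\sum_{i=0}^{k-1}\sum_{j=1}^{k}a^j_i\,B^{-i(k+1)-j-1}.$$
In base $B$, this number consists of $k$ blocks, and block $i$ reads $0,a^1_i,\dots,a^k_i$.

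*Columns.* For $v\in\mathbb Z^k$ and $1\le j\le k$, let
$$g_j(v)=\sum_{i=0}^{k-1}v_iB^{i(k+1)+j-1},\qquad x_a=\sum_{j=1}^k\Gamma^{-j}g_j(a^j).$$
If all $|v_i|<X$, then $|g_j(v)|\le B^{D-1}$. In particular $0\le x_a<1$.

*Heights.* Let
$$\psi_j(a)=\frac{\langle a^j,a^{j-1}\rangle}{B}+\frac{\|a^j\|^2}{2B^2},$$
$$Y_a=\{y\in[0,1):\ \Gamma^jy-\psi_j(a)\in[0,w]+\mathbb Z\ \text{ for }1\le j\le k\}.$$
Condition $j$ holds on periodically repeated intervals of length $w\Gamma^{-j}$. This length is an integer multiple of $\Gamma^{-j-1}$, a common period of the later conditions. So $Y_a$ is a finite union of intervals of total length $w^k$. The sets $\{x_a\}\times Y_a$ have lengths summing to
$$L=X^{k^2}w^k.$$

For $0<r\le r_0=\Gamma^{-k}B^{-4}$, define the *strip* of index $a$ by
$$S_a=\{(x_a+u,\ y+\theta_au):\ y\in Y_a,\ 0\le u\le r\}.$$

**LEMMA 5.4 (CLEAR CONES).** *Let $a\ne b$ be indices, $y\in Y_a$ and $\theta\in[\theta_a,\theta_a+\tau]$. The line of slope $\theta$ through $(x_a,y)$ does not meet $S_b$.*

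PROOF. Suppose it does. Then, for some $y'\in Y_b$ and $0\le u\le r$,
$$y'-y=\theta(x_b-x_a)+(\theta-\theta_b)u.$$
Let $j$ be the first position with $a^j\ne b^j$, and put $v=b^j-a^j$. The terms of $x_b-x_a$ before position $j$ vanish, and all slopes lie in $[0,1]$. Thus
$$\Gamma^j(y'-y)=\theta g_j(v)+e_1,\qquad|e_1|\le2B^{D-1}/\Gamma+\Gamma^jr\le3B^{-4}.\tag{3}$$

The number $\theta$ has a base-$B$ expansion that begins with the $D$ digits of $\theta_a$ and then a zero. In this expansion, the digit $a^j_i$ is preceded by $a^{j-1}_i$ and followed by a digit smaller than $X$. Therefore
$$\theta B^{i(k+1)+j-1}\equiv\frac{a^{j-1}_i}{B}+\frac{a^j_i}{B^2}+\varepsilon_i\pmod1,\qquad0\le\varepsilon_i\le\frac{X}{B^3}.$$
Multiply by the integer $v_i$ and sum over $i$. Since $\sum_i|v_i|\le\|v\|^2$, we obtain
$$\theta g_j(v)\equiv\frac{\langle v,a^{j-1}\rangle}{B}+\frac{\langle v,a^j\rangle}{B^2}+e_2\pmod1,\qquad|e_2|\le\frac{\|v\|^2}{8B^2}.\tag{4}$$

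On the other hand, $y\in Y_a$ and $y'\in Y_b$. Expanding $\psi_j(b)-\psi_j(a)$ and using $b^{j-1}=a^{j-1}$ gives
$$\Gamma^j(y'-y)\equiv\frac{\langle v,a^{j-1}\rangle}{B}+\frac{\langle v,a^j\rangle}{B^2}+\frac{\|v\|^2}{2B^2}+e_3\pmod1,\qquad|e_3|\le w.\tag{5}$$

By (3), (4) and (5), the number
$$\frac{\|v\|^2}{2B^2}+e_3-e_1-e_2$$
is an integer. Each error has absolute value at most $\|v\|^2/(8B^2)$, and $1\le\|v\|^2\le kX^2<B^2$. So this number lies strictly between 0 and 1, a contradiction. ∎

Only one digit in each block of a slope is fixed at zero. Stage $j$ needs to know the digit preceding $a^j_i$, and for $j>1$ the previous stage has already determined it. This is why $L$ can approach $1/\tau$ in exponent.

PROOF OF THEOREM 5.3. Choose the largest $X$ with $3B^{D+1}\le\alpha$, and put $r=L/(8K)$. Since $L\le B^D$ and $D\ge2k+2$,
$$L/r_0\le B^{D+k(D+3)+4}\le B^{(k+2)(D+1)}\le\alpha^{k+2}\le K.$$
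Hence $r\le r_0$. By Lemma 5.4 with $\theta=\theta_a$, the strips are pairwise disjoint. Their total area is $Lr$.

For each index $a$ and each $y\in Y_a$, consider the triangle with vertices
$$(x_a,y),\qquad(x_a+1,\ y+\theta_a),\qquad(x_a+1,\ y+\theta_a+\tau).$$
It lies in $[0,2]^2$ and has area $\tau/2$. Since $\theta_a+\tau\le1/B$, its diameter is at most $\sqrt2$ and its perimeter is at most 3. Its inradius is thus at least $\tau/3$, and its aspect ratio is at most $3/\tau\le\alpha$.

A point $(x_a+u,y+\theta_au)$ of $S_a$ is covered by any triangle of index $a$ whose tip has height in $[y-\tau u,y]$. Taking sufficiently dense finite subsets of the sets $Y_a$ therefore gives a finite family $F$ that covers the strips except for area at most $L^2/(80K)$.

Consider a subfamily of $F$ of depth at most $K$. The areas of its members sum to at most $4K$, so it has at most $8K/\tau$ members. By Lemma 5.4, a triangle of index $a$ meets no strip except $S_a$. It covers area at most $\tau r^2/2$ of that strip. The subfamily thus covers area at most $4Kr^2$ of the strips, and the area it misses in the union of $F$ is at least
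$$Lr-4Kr^2-\frac{L^2}{80K}=\frac{L^2}{20K}.$$
The union has area at most 4, so Lemma 5.1 gives $\beta(\alpha,K)\ge L^2/(80K)$.

Finally, up to positive factors depending only on $k$, we have $L\asymp X^{k^2-2k}$ and $\alpha\asymp X^{k^2+k+1}$. Since
$$\frac{k^2-2k}{k^2+k+1}>1-\frac3k,$$
it follows that $L^2/80>\alpha^{2-6/k}$ for all sufficiently large $\alpha$. ∎

Theorems 4.1, 5.2 and 5.3 together give the following.

**COROLLARY 5.5 (PRICE OF ADJACENCY).** *For each fixed $\alpha\ge\sqrt2$, we have $\beta(\alpha,K)=\Theta(1/K)$, with constants depending on $\alpha$. As $\alpha\to\infty$, both $\liminf_{K\to\infty}K\beta(\alpha,K)$ and $\limsup_{K\to\infty}K\beta(\alpha,K)$ equal $\alpha^{2+o(1)}$.*

## 6. CONCLUSIONS

We studied the cells that adjacency forces a map to leave blank. For convex regions of bounded aspect ratio, one zoom-consistent solution keeps their fraction at $O(1/K)$ on every level, and squares show that this order is optimal. As $K$ grows, the worst-case coefficient of $1/K$ is $\alpha^{2+o(1)}$.

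These results are asymptotic. We have not optimized the constants or run experiments, and the triangle construction needs far more zoom levels than deployed maps have. Theorem 5.3 also requires $K$ to be a large power of $\alpha$, so the behavior of $\beta(\alpha,K)$ for smaller $K$, particularly between $\alpha$ and $\alpha^2$, remains open. It is also open whether the logarithmic factors in Theorem 4.1 can be removed.
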